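# The Exact Delay Exponent for Sequential Testing of Typical Chaotic Quadratic Streams at Every Gaussian Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a small parameter change can be detected when the chaotic map $x\mapsto1-ax^2$ is observed in Gaussian noise of any known level $\sigma$. Both parameters range over the topologically mixing values, outside a set of arbitrarily small measure. For a change of size $\delta\to0$, the optimal delay is $\delta^{-\kappa+o(1)}$ in Sequential Hypothesis Testing (SHT) at fixed error levels. The same holds in Sequential Change Point Detection (SCPD) at false alarm rate $\delta^K$, for any fixed $K\ge1$. We give a variational formula for $\kappa(a,\sigma)\in[1/2,1)$ in terms of the Lyapunov exponent and a Rényi divergence rate. The formula has a sharp phase transition: $\kappa=1/2$ exactly when the observations carry at least half of the entropy of the map. A detector that knows only the null law attains the exponent. On the same parameter set, the minimax estimation rate is $n^{-1/\kappa+o(1)}$.

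## 1 Introduction

A Decision Maker (DM) observes a deterministic system through a noisy sensor and must decide online whether its parameter has moved. Stamtelis and Koutsopoulos [1] treat such problems by accumulating the errors of a model trained on null data. Their experiments include a parameter change in the Hénon map, and they leave optimal delay open. Answering that question requires knowing how much information a noisy chaotic stream contains.

We determine this, on the scale of exponents, for the quadratic map. It is the Hénon recursion of [1] with the lagged term removed.

The information comes from the fold. About once every $\delta^{-1/2}$ steps, the state passes within $\sqrt\delta$ of zero. It then follows the orbit of zero for about $\lambda^{-1}\ln(1/\delta)$ steps, where $\lambda$ is the Lyapunov exponent. During this time the parameter change grows to order one. If the DM could recognize these passes, about $\delta^{-1/2}$ samples would suffice. However, noise allows exponentially many other orbits to imitate them. We compute the exact cost of this confusion and prove that no procedure avoids it.

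## 2 Literature Review

**Sequential Hypothesis Testing.** Classical theory expresses the optimal sample size through a Kullback–Leibler (KL) rate [2], including for regular hidden Markov models [3]. In a regular family this rate is of order $\delta^2$. The regularity conditions fail here because the hidden dynamics are deterministic and have a fold.

**Sequential Change Point Detection.** Optimal delay is likewise governed by a KL rate [4, 5]. Recent work gives sharp delays for changes in a bounded mean [6] and quantifies the loss from a prescribed score [7]. These results do not evaluate the information in a chaotic stream. Rajput [8] studies expanding maps in which the noise drives the dynamics.

**Connection to Inference for Chaotic Systems.** The closest earlier work is that of Hung [9], who linked accurate estimation to folding and reported $n^{-2}$ accuracy in simulations. Horbelt and Timmer [10] also observed nonstandard rates, and a square-root shadowing law was proposed in [11]. Rigorous statistical work has largely concerned consistency [12, 13]. Baladi, Benedicks and Schnellmann [14] proved an essentially square-root bound on the response of a fixed observable. Our calculation in Appendix A.5, Step 4, is a local form of the fractional response studied in [15]. We know of no published determination of the optimal exponent or of its critical noise level.

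Two further ideas are borrowed. The formula for $\kappa$ resembles detection boundaries for independent sparse mixtures [16, 17]. The division of an orbit into free and bound periods is due to Benedicks and Carleson [18].

## 3 Proposed Methods

**SHT Problem.** For $1<a<2$, let $f_a(x)=1-ax^2$ and $I_a=[1-a,1]$. Let $\mathcal C$ be the set of parameters for which $f_a$ is topologically mixing on $I_a$. It has positive Lebesgue measure [18, 19]. Almost every $a\in\mathcal C$ has an absolutely continuous invariant probability $\mu_a$, with Lyapunov exponent and entropy both equal to some $\lambda>0$. Under $\mathbb P_a$,

$$X_0\sim\mu_a,\qquad X_{t+1}=f_a(X_t),\qquad Y_t=X_t+\text{independent }N(0,\sigma^2)\text{ noise}.$$

The DM observes $Y_1,Y_2,\dots$ and tests $\mathbb P_a$ against $\mathbb P_b$. Put $\delta=|a-b|$.

Let $q_x$ be the density of $(Y_1,\dots,Y_n)$ given $X_1=x$, and let $u_n=a^{-1}\int_{I_a}q_x\,dx$. For $0\le s\le1$, define

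$$\Psi_n(x,s)=\ln\int q_x^{1+s}u_n^{-s},\qquad \Phi_n(s)=\frac1n\int\Psi_n(x,s)\,d\mu_a(x),\qquad \Phi=\lim_n\Phi_n.$$

Thus $\Phi(s)/s$ is a Rényi divergence rate of order $1+s$. The **delay exponent** is

$$\boxed{\ \kappa(a,\sigma)=\max_{0\le s\le1}\left\{\frac{1+s}{2}-\frac{\Phi(s)}{\lambda}\right\}.\ }\tag{1}$$

Let $\mathcal I(\sigma)=\lim_n n^{-1}I(X_1;Y_1,\dots,Y_n)$ be the mutual information rate.

**Theorem 1.** *For almost every $a\in\mathcal C$ and every $\sigma>0$, these limits exist, and*

$$\max\Big\{\frac12,\ 1-\frac{5}{2\lambda\sigma^2}\Big\}\le\kappa<1.$$

*The equation $\mathcal I(\sigma_c)=\lambda/2$ has a unique solution $\sigma_c\in(0,\infty)$, and $\kappa=1/2$ if and only if $\sigma\le\sigma_c$.*

For each $\sigma$, Appendix A.1 provides compact sets $\mathcal A\subset\mathcal C$ on which $\kappa$ is continuous, with $\mathcal C\setminus\mathcal A$ of arbitrarily small measure. Fix one.

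**Assumption 1.** *The noise level $\sigma$ is known, and $a,b\in\mathcal A$.*

For almost every $a\in\mathcal A$, the permitted alternatives have Lebesgue density one at $a$. Below, $\varepsilon>0$ is arbitrary, $\kappa=\kappa(a,\sigma)$, and $0<\delta\le\delta_0(\mathcal A,\sigma,\varepsilon)$.

**Theorem 2.** *Under Assumption 1, let $0<\alpha\le1/4$. Let $N^*$ be the infimum of $\max(\mathbb E_a\tau,\mathbb E_b\tau)$ over sequential tests with both error probabilities at most $\alpha$. Then*

$$\delta^{-\kappa+\varepsilon}\le N^*\le\delta^{-\kappa-\varepsilon}\ln^2(1/\alpha).$$

The two directions rest on the following propositions, also under Assumption 1.

**Proposition 1.** *The laws of $(Y_1,\dots,Y_n)$ under $\mathbb P_a$ and $\mathbb P_b$ are within $(n\delta^{\kappa-\varepsilon})^{1/2}$ in total variation.*

**Proposition 2.** *For every integer $L\ge L_0$, there are a function $G_L:\mathbb R^L\to[0,1]$ and numbers $0<\Delta_L\le V_L\le1$, independent of $b$, such that*

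$$\mathbb E_aG_L\le V_L,\qquad V_L/\Delta_L^2\le e^{(\kappa+\varepsilon)\lambda L}.$$

*Whenever $\lfloor\lambda^{-1}\ln(1/\delta)\rfloor=L$, we also have $\mathbb E_bG_L\le V_L$ and $|\mathbb E_bG_L-\mathbb E_aG_L|\ge\Delta_L$.*

**Two-Sided Sequential Decision Rules.** The score $G_L$ has two factors. The first checks whether the window resembles the orbit of zero. The second measures how closely the end of the window still follows that orbit.

Given $\gamma\ge3$, put $N_L=\lceil e^{(\kappa+2\varepsilon)\lambda L}\ln^2\gamma\rceil$. Let $\bar G_{L,t}$ be the average of $G_L$ over the last $N_L$ disjoint windows. The DM stops at

$$\hat\tau=\inf\big\{t:\ |\bar G_{L,t}-\mathbb E_aG_L|\ge\Delta_L/2\text{ for some }L\ge L_0\text{ with }LN_L\le t\big\}.\tag{2}$$

**CPD Extension.** Under $\mathbb P_\nu$, the stream follows $\mathbb P_a$ through time $\nu$, and later states are generated by $f_b$. The Expected Detection Delay is $\mathrm{EDD}=\sup_{\nu\ge0}\mathbb E_\nu(\tau-\nu)^+$. We require

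$$\mathbb P_a(\tau\le t)\le t/\gamma\quad\text{for all }t,\tag{3}$$

which implies an average run length of at least $\gamma/2$.

**Theorem 3.** *Under Assumption 1, rule (2), built with $\varepsilon/3$ in place of $\varepsilon$, satisfies (3) and*

$$\mathrm{EDD}\le\delta^{-\kappa-\varepsilon}\ln^2\gamma$$

*simultaneously for all $b\in\mathcal A$ with $0<\delta\le\delta_0$. If $\gamma\ge1/\delta$, every rule satisfying (3) has $\mathrm{EDD}\ge\delta^{-\kappa+\varepsilon}$, even if it knows $b$.*

**Corollary 1.** *For known $\sigma$, there are estimators $\hat a_n$ with*

$$\sup_{a\in\mathcal A}\mathbb P_a\big(|\hat a_n-a|>n^{-1/\kappa(a,\sigma)+\varepsilon}\big)\to0.$$

*With $-\varepsilon$ in place of $+\varepsilon$, this is impossible, even on a subset of $\mathcal A$ of positive measure.*

The proofs are in Appendix A.

## 4 Discussion

**Fixed-lookback margins are too small.** A score with range of width $B$, computed from a fixed number of observations, has mean shift $\Delta\le B\delta^{1/2-o(1)}$. This is shown at the end of Appendix A.5; compare [14]. For any slack $0<c<\Delta$, the leading term in the delay guarantee of [1] is therefore

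$$\frac{B^2\ln\gamma}{8c(\Delta-c)}\ge\delta^{-1+o(1)}\ln\gamma.$$

Since $\kappa<1$, this guarantee is polynomially larger than the optimum at every noise level, for $\gamma$ polynomial in $1/\delta$.

**Scope.** The results identify exponents. They do not give practical constants or the exact dependence on $\alpha$ and $\gamma$. The function $\Phi$ is defined by a limit, and we report no numerical experiments.

## 5 Conclusion

For typical mixing quadratic maps in Gaussian noise, formula (1) governs testing, change detection and estimation. The square-root delay law survives until the sensor loses half of the entropy of the system. The two-dimensional Hénon map, exceptional parameters and the subpolynomial factors remain open.

# Supplementary Material

## A Proofs

### A.1 Mathematical Prerequisites

Write $f=f_a$, $I=I_a$, $\mu=\mu_a$, and

$$w_k=f^k(0),\qquad D_k=\prod_{i=1}^kf'(w_i),\qquad\Lambda=\ln(1/\delta),\qquad L=\lfloor\Lambda/\lambda\rfloor.$$

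Let $-\beta<-1$ be the negative fixed point. A *branch* of $f^n$ is a maximal interval of monotonicity in $[-\beta,\beta]$. Note that $f_b=A\circ f_a$, where $A:I_a\to I_b$ is affine and $|Az-z|\le\delta$. Constants $c,C>0$ may change from line to line and do not depend on the auxiliary small parameters.

**Lemma 1 (Typical Quadratic Maps).** *The following hold for almost every $a\in\mathcal C$.*

*(a) $k^{-1}\ln|D_k|\to\lambda>0$ and $|w_k|\ge ck^{-2}$ for $k\ge1$. The sequence $(w_k)$ is equidistributed for $\mu$, whose entropy is $\lambda$* [20–22].

*(b) $\Theta=\sum_{k\ge1}w_k^2/D_k=-a^{-1}\sum_{k\ge0}1/D_k$ is nonzero* [23].

*(c) The density $\rho$ of $\mu$ lies in $L^{3/2}$, and $\rho\ge c$ on $I$* [24, 25].

*(d) Branches of $f^n$ have length at most $Ce^{-cn}$* [26].

*(e) $|\mathrm{Cov}_\mu(g,h\circ f^n)|\le Ce^{-cn}\|g\|_{BV}\|h\|_\infty$* [27].

**Lemma 2 (Koebe Principle, [28]).** *Let $\psi$ be an inverse branch of a composition of quadratic maps, defined on an interval $J$. Let $d(z)=\mathrm{dist}(z,\partial J)$. Then $|\psi'|^{-1/2}$ is concave. Consequently $|(\ln|\psi'|)'|\le2/d$ and $|\psi'|\le4|\psi(J)|/d$.*

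**Lemma 3 (Log-Concave Concentration, [29]).** *Under a density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}\mathrm{Id}$, a $K$-Lipschitz function has variance at most $\sigma^2K^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2K^2)}$.*

**Lemma 4 (Bernstein Inequality, [30, Theorem 2]).** *Let $G_i\in[0,1]$ be stationary and exponentially strongly mixing, and let $v^2=\sum_{i\in\mathbb Z}|\mathrm{Cov}(G_0,G_i)|$. For $N\ge2$, with $c$ depending only on the mixing bound,*

$$\mathbb P\Big(\Big|\sum_{i\le N}(G_i-\mathbb EG_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{Nv^2+1+x\ln^2N}\Big).$$

We record three elementary consequences.

*Sizes of images.* Lemma 1(c) and invariance give, for sets $B\subset I$ and intervals $J\subset I$,

$$c|B|\le\mu(B)\le C|B|^{1/3},\qquad|f^kJ|\ge c|J|^3.\tag{4}$$

*Progressions.* The sequence $(w_k)$ is equidistributed along every arithmetic progression. Indeed, a limit along a progression of step $m$ is $f^m$-invariant and bounded by $m\mu$, so mixing forces it to equal $\mu$.

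*Sign counting.* If $\sum_{i\le n}(x_i-z_i)^2\le\eta^2n$, the signs of $x_i$ and $z_i$ differ at most $\eta n+\#\{i:|z_i|\le\sqrt\eta\}$ times. For equidistributed $z$ and large $n$, there are thus at most $e^{h(\eta)n}$ possible sets of disagreements, where $h(\eta)\to0$ as $\eta\to0$.

**The parameter set.** By Egorov's theorem, choose a compact $\mathcal A_0\subset\mathcal C$ of nearly full measure on which the constants and limits in Lemma 1 are uniform. Our one-parameter estimates hold for almost every $a\in\mathcal A_0$, uniformly in $b\in\mathcal A_0$, below a threshold $\delta_0(a,\varepsilon)$. Egorov's and Lusin's theorems give a compact $\mathcal A\subset\mathcal A_0$ of nearly full measure on which these thresholds are uniform for each rational $\varepsilon$, and on which $\kappa$ is continuous.

### A.2 Dynamical Estimates

**Lemma 5 (Memory Loss).**

*(a) For $h$ supported in $I$, $\|f^n_*h-\rho\int h\|_1\le Ce^{-cn}\|h\|_{BV}$.*

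*(b) The law $(f_b^n)_*\mu_a$ is within $Ce^{-cn}$ of $\mu_b$ in total variation.*

*(c) Under $\mathbb P_a$, the strong mixing coefficients of $Y$ are at most $Ce^{-ck}$.*

*(d) For an interval $J\subset I$ and $g\ge C\ln(C/|J|)$, the image $f^gJ$ contains a fixed neighborhood of $[0,a^{-1/2}]$.*

*Proof.* Start uniformly on $I$, so that every marginal is at most $C\mu$. For a branch $Z$ of $f^n$, the ends of $f^n(Z\cap I)$ are points $w_k$ with $k\le n+2$. An end with $k\le n$ forces $|X_{n-k}|\le Ce^{-ck}$. An end with $k>n$ forces $X_0$ to lie within $Ce^{-cn}$ of $\partial I$.

Discard branches having an end with $k>K$. Also discard orbits with $X_n$ within $e^{-K}$ of $\{w_1,\dots,w_K\}$. By (4), this loses probability at most $Ce^{-cK}$. By Lemma 2, each remaining branch contributes to the density of $X_n$ a function of BV norm at most $Ce^{2K}|Z\cap I|$.

The Cesàro averages of the full densities converge to $\rho$ in $L^1$. Hence $\rho$ is within $Ce^{-cK}$ of a function $\tilde\rho\ge c$ of BV norm at most $Ce^{2K}$. Apply Lemma 1(e) to $h/\tilde\rho$, with $K$ a small multiple of $n$, to obtain (a). Apply (a) for $b$ to $A_*\tilde\rho$ to obtain (b).

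An event determined by observations up to time $n-k$ has conditional probability constant up to $Ce^{-ck}$ on each branch of $f^n$. Apply (a) to every remaining branch, with $K$ a small multiple of $k$. This decouples the event from any event after time $n+k$, with error $Ce^{-ck}$. Shifting both events to infinity gives (c).

Finally, (a) gives $\mu(f^gJ)\ge1-Ce^{-cg}/|J|$. Since $f^gJ$ is an interval and $\rho\ge c$, (d) follows. ∎

Two more steps map $[0,a^{-1/2}]$ onto $I$. By the margin in (d), sufficiently small perturbations of the maps likewise send $J$ onto the whole range $I_{a'}$ of the last map $f_{a'}$.

**Lemma 6 (Branch Geometry).** *Let $Z$ be a branch of $f^n$ meeting the interior of $I$.*

*(a) $|f^n(Z\cap I)|\ge cn^{-C}$, $|Z|\sup_Z|(f^n)'|\le Cn^C$, and $|Z\cap I|\ge cn^{-C}|Z|$.*

*(b) For an orbit with $x_0\in Z\cap I$,*

$$\mathrm{dist}(x_n,\partial f^nZ)\ge cn^{-C}\min_{1\le k\le n}x_{n-k}^2|D_{k-1}|.$$

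*Proof.* We may assume that $n$ is large, so $Z$ does not touch $\pm\beta$.

Suppose that $f^k$ is monotone between $0$ and $x$, and put $d=|f^kx-w_k|$. If $d$ is small, (4) shows that all earlier gaps $e_i=f^ix-w_i$ are at most $Cd^{1/3}$ in modulus. Also $e_1=-ax^2$ and $e_{i+1}=f'(w_i)(1+e_i/2w_i)e_i$. Therefore

$$d\asymp x^2|D_{k-1}|\qquad\text{whenever }d\le ck^{-9}.\tag{5}$$

Applying this to both ends of $f^nZ$ proves (b).

If $f^n(Z\cap I)$ has ends $w_k,w_{k'}$ with $k'<k$, it is an image of the interval between $0$ and $w_{k-k'}$. By (4), its length is at least $cn^{-6}$.

Let $d_1=cn^{-9}$ and $d_2=d_1/n$. At an end $w_k$ of $f^nZ$, pull back the segments of lengths $d_1$ and $d_2$ by $k$ steps. By (5), we obtain intervals adjacent to $0$, of length $O(\sqrt{d_1})$ and with length ratio of order $\sqrt n$. The remaining pullback has bounded distortion, because its critical values stay $cn^{-2}$ away from $0$.

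Thus at least half of $Z$ maps to points at distance at least $d_2$ from both ends. At one such point the inverse branch has $|\psi'|\ge c|Z|$. Concavity of $|\psi'|^{-1/2}$ gives $|\psi'|\ge cd_2^2|Z|$ everywhere. This is the second claim of (a). The first two claims imply the third. ∎

**Lemma 7 (Tracking).** *Let $x_{i+1}=f_{a_i}(x_i)$ with $|a_i-a|\le\delta$, and put $e_i=x_i-w_i$. Suppose $\varrho=(|e_1|+\delta)e^{\lambda p}\le e^{-\epsilon p}$ for a fixed $\epsilon>0$. As $p\to\infty$,*

$$\max_{1\le i\le p}|e_i|\le\varrho e^{o(p)},\qquad dx_p/dx_1=D_{p-1}\big(1+O(\varrho e^{o(p)})\big).$$

*If $e_1=0$ and $a_i\equiv b$, then $e_p=-(b-a)D_{p-1}(\Theta+o(1))$.*

*Proof.* We have $e_{i+1}=f'(w_i)(1+e_i/2w_i)e_i-(a_i-a)x_i^2$. As long as $\sum_i|e_i/w_i|\le1$, summability of $1/|D_i|$ gives $|e_i|\le C(|e_1|+\delta)|D_{i-1}|$. This makes the sum at most $\varrho e^{o(p)}$, which closes the induction. Multiplying the derivatives and solving the recursion give the other claims. ∎

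For fixed $\epsilon>0$, put

$$\bar r=\max(r,\sqrt\delta),\qquad p(r)=\lfloor(1-\epsilon)\lambda^{-1}\ln(1/\bar r^2)\rfloor.$$

If $|x_0|\asymp r$ and $p=p(r)$ is large, Lemma 7 gives

$$|x_i-w_i|\le e^{-c\epsilon p}\quad(0\le i<p),\qquad|dx_p/dx_0|\asymp r|D_{p-1}|.\tag{6}$$

**Lemma 8 (No Self-Overlap).** *For almost every $a\in\mathcal C$ there is $\eta_0>0$ with the following property. For each $K$, all large $n$, and $0\le i<i'\le Kn$,*

$$\sum_{t=1}^n(w_{i+t}-w_{i'+t})^2>\eta_0^2n.$$

*Proof.* For $a,b\in\mathcal A_0$, we first show that the critical orbits first differ in sign at time $(1+o(1))L$. By Lemma 7, their signs agree through time $p=\lfloor(1-\epsilon)L\rfloor$, when their distance is $\delta^{\epsilon+o(1)}$. By Lemma 1(d), $f_a$ sends these two points to opposite sides of $0$ within $C\epsilon L$ steps. Using $f_b$ for the second point changes its orbit by at most $\delta^{1-C\epsilon}$. By Lemma 1(a), this changes no sign.

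Now fix $K$ and a small piece of $\mathcal A_0$ on which $\lambda$ is nearly constant. For any prescribed $\epsilon>0$, we may assume two things. At most $Ce^{(\lambda+\epsilon)k}$ critical sign words of length $k$ occur. Each belongs to a parameter set of diameter at most $e^{-(\lambda-\epsilon)k}$.

If the asserted inequality fails, the first $i'+n$ signs are determined, from left to right, by the first $i'$ signs, by $i$, and by the set of disagreements. By sign counting, the offending parameters have measure at most

$$C(Kn)^2\exp\{-\lambda n+h(\eta_0)n+\epsilon(2K+1)n\}.$$

Choose $h(\eta_0)<\lambda/2$ and then $\epsilon$ small. The Borel–Cantelli lemma finishes the proof. ∎

### A.3 Proof of Theorem 1

From now on, observation densities are taken relative to independent $N(0,\sigma^2)$ coordinates. This does not change $\Psi_n$. For $y\in\mathbb R^n$, put $\langle y\rangle=\sum_i(1+y_i^2)$.

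Each coordinate contributes a likelihood factor with absolute logarithm at most $C(1+|y_i|)$. Changing or omitting $O(\epsilon^2n)$ factors therefore costs at most $e^{C\epsilon\langle y\rangle}$. By Lemma 1(d), moving $x$ within a branch of $f^n$ changes $q_x$ by a factor at most $e^{C\sqrt{\langle y\rangle}}$.

Call $y$ *moderate* if $\langle y\rangle\le C_0n$. All our likelihood ratios are at most $e^{C\sqrt{n\langle y\rangle}}$. Taking $C_0$ large makes the contribution of nonmoderate $y$ to their moments at most $e^{-Kn}$, for any prescribed $K$.

**Lemma 9 (Gluing).** *For every $\epsilon>0$ there is $m_*$ with the following property. Let $S_1,\dots,S_k$ be disjoint time intervals of lengths at least $m_*$, covering all but $\epsilon^2n$ points of $[1,n]$. Let $F$ be a composition of $n$ maps with parameters within $\delta$ of $a$, where $\delta$ is small in terms of $\max_i|S_i|$. For almost every $z$ in the range of the last map,*

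$$\sum_{x\in I:\,F(x)=z}\frac{q_x(y)}{|F'(x)|}\ge e^{-C\epsilon\langle y\rangle}\prod_iu_{|S_i|}(y_{S_i}).\tag{7}$$

*Here $q_x$ refers to the perturbed orbit. In particular, the same lower bound holds for $u_n(y)$.*

*Proof.* Construct preimages backward from $z$. At an uncovered time, take the positive preimage, where the derivative is at most $4$.

For an interval of length $m$, put $g=\lfloor\epsilon^2m\rfloor$ and consider any branch $Z$ of $f^{m-g}$ meeting the interior of $I$. By Lemmas 5(d) and 6(a), a closed interval in the interior of $Z\cap I$ covers the whole range after $m$ steps, also under small perturbations. It therefore contains a preimage, at which the derivative is at most $C4^gm^C/|Z|$. For small $\delta$, this preimage lies in the range of every map under consideration, so the construction can continue.

Summing over $Z$ recovers $u_m$, up to the likelihood errors described above. Multiply over the intervals. For the last assertion, take $\delta=0$ and integrate in $z$. ∎

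Apply Lemma 9 to blocks of a fixed length $m\ge m_*$ and restrict to moderate $y$. Invariance of $\mu$ gives $\limsup_n\Phi_n(s)\le\Phi_m(s)+C\epsilon$. Hence $\Phi$ exists.

The function $\ln u_n$ is convex. The probability measure proportional to $q_x^{1+s}u_n^{-s}$ therefore satisfies Lemma 3. Since $\ln(q_x/u_n)$ is $2\sqrt n/\sigma^2$-Lipschitz,

$$0\le\Phi_n''\le4/\sigma^2.\tag{8}$$

Thus $\Phi$ is convex and continuously differentiable, and $\Phi_n'\to\Phi'$. The quantity $n\Phi_n'(0)$ exceeds the mutual information by at most $\int\rho\ln(a\rho)<\infty$. Hence $\Phi'(0)=\mathcal I$.

Next, $\mathcal I>0$. Fix a $\mu$-typical orbit $\mathbf x$ of length $n$. By sign counting and Lemma 1(d), the orbits within $\eta\sqrt n$ of it have Lebesgue measure exponentially small in $n$, for small $\eta$. The event $\|Y-\mathbf x\|^2\le(\sigma^2+\eta^2/2)n$ has probability tending to one under $q_x$. Its probability is exponentially small under every more distant orbit, and hence under $u_n$. Thus $\mathrm{KL}(q_x\|u_n)$ grows linearly.

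Since $\Phi(s)\ge s\mathcal I$, we have $\kappa<1$. The function maximized in (1) is concave, equals $1/2$ at zero, and has slope $1/2-\mathcal I/\lambda$ there. Hence $\kappa=1/2$ exactly when $\mathcal I\ge\lambda/2$. The Gaussian capacity bound $\mathcal I\le1/(2\sigma^2)$ and (8) give $\Phi(1)\le5/(2\sigma^2)$.

Finally, $\mathcal I$ is concave and nondecreasing in $\sigma^{-2}$ [31]. The signs of $X_t$ generate the dynamics and have entropy rate $\lambda$. As $\sigma\to0$, the signs of $Y_t$ recover them with vanishing error rate. Fano's inequality gives $\liminf_{\sigma\to0}\mathcal I\ge\lambda$. Thus $\mathcal I$ crosses $\lambda/2$ exactly once. ∎

### A.4 Proof of Proposition 1

We first bound the effect of changing one step of the dynamics. We then sum these effects.

Say that $X_0$ has a *regular past* if it is reached by $n\le C\Lambda^2$ steps of $f$, starting uniformly on a subinterval of $I$ that is a union of branches of $f^n$. Let $W_Z(y,z)$ be the joint density of the past observations and $X_0$ on a branch $Z$. For $\max_i|y_i|\le\Lambda$, Lemma 2 gives

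$$|\partial_z\ln W_Z(y,z)|\le\Lambda^C/\mathrm{dist}(z,\partial f^nZ).\tag{9}$$

These ends stay $c\Lambda^{-4}$ away from zero. Hence $W=\sum_ZW_Z$ is constant in $z$, up to a factor $2$, on an interval $J_0=[-\Lambda^{-C},\Lambda^{-C}]$. Omitting the observations also gives

$$\mathbb P(|X_0|\le r)\le\Lambda^Cr.\tag{10}$$

**Lemma 10 (One Changed Step).** *Let $P$ be the law of the branch, the past observations and $X_0$ under a regular past. Let $P'$ be their law when the last step uses $f_b$. Define the following function of the hidden past:*

$$\omega=\min\Big\{1,\ \delta\Lambda^C\max_{1\le k\le n}\frac1{X_{-k}^2|D_{k-1}|}\Big\}.$$

*On $\{\max_i|y_i|\le\Lambda\}$, we have $|P-P'|\le\omega P+\omega P'$ as measures. The same holds if some observations are omitted.*

*Proof.* The density under $P'$ is $(a/b)W_Z(y,A^{-1}z)$. If either $z$ or $A^{-1}z$ lies in $f^nZ$ at distance at least $\delta\Lambda^C$ from its ends, use (9) and Lemma 6(b). Otherwise, each nonzero density has weight $\omega=1$. ∎

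**Lemma 11 (Recognizing a Close Pass).** *Suppose that $X_0$ has a regular past and that later steps use arbitrary fixed parameters within $\delta$ of $a$. Let $O$ consist of the observations before a time $n'\ge L$, together with $X_{n'}$. For $\delta\le r\le\delta^{1/4}$ and $\mathcal E=\{r/2<|X_0|\le r\}$,*

$$\mathbb E\big[\mathbb P(\mathcal E\mid O)^2\big]\le\delta^{-o(1)}\bar r^{2\kappa},$$

*uniformly in $r$, the past and the later parameters.*

*Proof.* Fix $\epsilon>0$ and put $p=p(r)$. By Jensen's inequality, we may replace $O$ by the past observations, $y=(Y_0,\dots,Y_{p-1})$, and $z=X_p$. At a cost of $\delta^2$, assume that $y$ is moderate and the past observations are bounded by $\Lambda$.

Let $Q$ be the Gaussian likelihood centered at $(w_0,\dots,w_{p-1})$. Let $U$ be a product of densities $u_m$ over consecutive blocks, with $m$ large and fixed. By (6), the density of the data on $\mathcal E$ is at most

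$$\delta^{-\epsilon}\,W(y_{\rm past},0)\,Q(y)/(r|D_{p-1}|).$$

The interval $J_0$ covers the whole range in $O(\ln\Lambda)$ steps, also under the perturbed maps. Applying Lemma 9 after these steps, the total density is at least $\delta^{C\epsilon}W(y_{\rm past},0)U(y)$.

Let $s$ maximize (1). Since $\min(1,x)\le x^s$, (10) gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb P(\mathcal E\mid O)\big]\le\delta^{-C\epsilon}\,r\Big(\frac{\bar r^2}{r}\Big)^s\int Q^{1+s}U^{-s}+\delta^2.$$

By equidistribution, the integral is $e^{p(\Phi_m(s)+o(1))}$. Since $r\le\bar r$ and $s\le1$, the right side is at most $\delta^{-C\epsilon}\bar r^{1+s-2\Phi(s)/\lambda}=\delta^{-C\epsilon}\bar r^{2\kappa}$. ∎

**One block.** Put $M=2\lceil\Lambda^2\rceil$ and $g=\lceil K\Lambda\rceil$, with $K$ a large constant. Call the branches of $f^g$ inside $I$ *cells*. Their lengths lie between $\delta^{CK}$ and $\delta^{cK}$.

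Start uniformly on a cell and run a block of $2M$ steps. Compare two parameter schedules that differ at one step. Assume that all earlier steps use $a$, and that the changed step is at least $M/2$ steps from both ends of the block. Let $O$ contain the observations and the final state.

By Lemma 10 and Cauchy–Schwarz, the squared Hellinger distance between the two laws of $O$ is at most

$$\mathbb E\big[\mathbb E(\omega\mid O)^2\big]+\mathbb E'\big[\mathbb E'(\omega\mid O)^2\big]+C\delta^2.$$

Bound $\omega$ by a sum over pass times and dyadic depths $r$. There are at most $\Lambda^C$ terms.

- In the first $g$ steps, $|D_{k-1}|\ge e^{c\Lambda^2}$. By (4), the weight is at most $\delta\Lambda^C$, except with probability $\delta^2$.
- Every later pass has a regular past. Depths $r>\delta^{1/4}$ have squared weight at most $\delta\Lambda^C$, and depths $r<\delta$ have probability at most $\delta\Lambda^C$.
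- For the remaining depths, Lemma 11 gives $\delta^{-o(1)}(\delta/\bar r^2)^2\bar r^{2\kappa}\le\delta^{\kappa-o(1)}$.

The squared Hellinger distance is therefore at most $\delta^{\kappa-o(1)}$, uniformly in the starting cell.

**Joining blocks.** We may assume $n\le1/\delta$. Start uniformly on $[0,1]$ and divide time into zones of length $M$, numbered from zero. Zone $0$ uses $a$, and zone $1$ uses $b$. Afterwards, schedule $H_i$ uses $b$ in the last $i$ steps of each odd zone and $a$ elsewhere. Compare the $n$ observations beginning in zone $3$. By Lemma 5, their law under $H_0$ is within $\delta^2$ of $\mathbb P_a$.

In the middle of each even zone from zone $2$ onward, replace the state by an independent uniform point in its cell. If it lies in no cell, use a fixed cell. We claim that each replacement changes the observation law by at most $\delta^3$.

Insert the replacements in chronological order. The preceding block starts uniformly on an interval of length at least $\delta^{CK}$. It runs $f$ for at least $M/2$ steps and then switches parameters at most twice. By Lemma 5(a) and (4), its final state satisfies $\mathbb P(X\in B)\le C|B|^c+\delta^{10}$.

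Its branch images have at most $CM$ distinct ends. Away from their $\delta^{cK/2}$-neighborhoods, the argument for (9) makes the joint density constant on each cell, up to relative error $\Lambda^C\delta^{cK/2}$. Observations larger than $\Lambda$ have negligible probability. Taking $K$ large proves the claim.

After these replacements, the successive pairs (block observations, next cell) form a Markov chain. The kernels for $H_i$ and $H_{i+1}$ obey the one-block bound. Multiplying Hellinger affinities shows that the original observation laws are within

$$(n\delta^{\kappa-o(1)})^{1/2}+Cn\delta^3.$$

Sum over $0\le i<M$. This compares $\mathbb P_a$ with the alternating schedule $H_M$. Exchanging $a$ with $b$, and even zones with odd zones, compares $\mathbb P_b$ with the same schedule. Continuity of $\kappa$ on $\mathcal A$ finishes the proof. ∎

### A.5 Proof of Proposition 2

If $\mathcal I<\lambda/2$, let $s>0$ maximize (1). Otherwise, take $s>0$ small. Put

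$$R=\Phi'(s),\qquad R_*=\min(R,\lambda/2),\qquad E=sR-\Phi(s).$$

In the first case, either $R=\lambda/2$, or $s=1$ and $R\le\lambda/2$. In both cases,

$$0\le E<R_*,\qquad1+(E-R_*)/\lambda\le\kappa+\varepsilon/2.\tag{11}$$

Choose successively much smaller constants $\zeta,\xi,\theta,\epsilon>0$. Then choose a large $m_0$ and a much larger multiple $m$ of $m_0$. All are fixed as $L\to\infty$. Let $j=(1-\zeta)L$ and $\ell=(1-\xi)L$, rounded down to multiples of $m$.

Partition time into *short blocks* of length $m_0$ and *long blocks* of length $m$, with a block of each kind starting at time $1$.

**Step 1: The statistic.** On $[1,j]$, let $Q$ be the Gaussian law centered at $(w_1,\dots,w_j)$. Let $U_0$ and $U_1$ be the products of $u_{m_0}$ over short blocks and of $u_m$ over long blocks. A subscript $S$ restricts a product to the times in $S$.

A *pattern* is a time interval $[t,t+p)$ with $\epsilon m\le p\le L$, carrying the template $(w_0,\dots,w_{p-1})$. A *family* $\mathcal P$ consists of disjoint patterns, none contained in a single long block. On a time range of length $O(L)$ there are at most $e^{\epsilon L}$ families, when $m$ is large. Let $S(\mathcal P)$ be the union of the short blocks of $[1,j]$ that lie inside a pattern. Let $Q^{\mathcal P}$ be the Gaussian likelihood of the templates on this set.

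Let $T$ be the set of moderate $y\in\mathbb R^j$ satisfying:

1. $|\ln(Q_S/U_{0,S})-R|S||\le\theta j$ for every union $S$ of short blocks that meets each long block in an interval.
2. $Q^{\mathcal P}\le e^{\theta j}Q_{S(\mathcal P)}$ for every family $\mathcal P$.
3. $U_1\le e^{\theta j}U_0$.

We claim that

$$e^{-Ej-3\theta j}\le Q(T)\le e^{-Ej+3\theta j}.\tag{12}$$

Use the product measure $\pi\propto Q^{1+s}U_0^{-s}$. Consider the sums of $\Psi_{m_0}(w_t,s)$ and of $\partial_s\Psi_{m_0}(w_t,s)$ over the starting times $t$ of the short blocks in $S$. Uniformly over the sets in condition 1, they equal $\Phi(s)|S|+O(\epsilon j)$ and $R|S|+O(\epsilon j)$, respectively. To see this, apply the ergodic theorem to the largest subinterval error in one long block. Then use equidistribution to sum over long blocks.

By Lemma 3 and a union bound, condition 1 fails with $\pi$-probability at most $e^{-c\theta^2j}$.

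Every template is a long initial segment of the critical orbit, so its block sum has the same asymptotic mean. Consequently

$$\mathbb E_\pi\big(Q^{\mathcal P}/Q_{S(\mathcal P)}\big)^{1+s}\le e^{C\epsilon j}.$$

By Markov's inequality and a union bound, condition 2 fails with probability at most $e^{-\theta j/2}$.

Finally, equidistribution gives

$$\mathbb E_\pi(U_0/U_1)^s=e^{j(\Phi_m(s)-\Phi_{m_0}(s)+o(1))}\ge e^{-\epsilon j}.$$

Nonmoderate $y$, and those violating condition 3, contribute negligibly to this expectation. For the other $y$, Lemma 9 gives $U_0/U_1\le e^{C\epsilon j}$. Thus moderation and condition 3 have probability at least $e^{-C\epsilon j}$. Since $\epsilon\ll\theta^2$, also $\pi(T)\ge e^{-C\epsilon j}$.

On $T$, we have $|\ln(dQ/d\pi)+Ej|\le2\theta j$, which proves (12). Condition 1 and Markov's inequality also give

$$Q(\text{projection of }T\text{ onto }[1,k])\le e^{-Ek+3\theta j}\qquad(0\le k\le j).\tag{13}$$

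Define

$$F=\mathbf 1_T\prod_{j<i\le\ell}\sqrt2\,e^{-(Y_i-w_i)^2/(2\sigma^2)},\qquad G_L=2^{-(\ell-j)/2}F.$$

Gaussian integration gives

$$\mathbb E[F\mid X]=\mathbb P(T\mid X)\,B,\qquad B=\exp\Big(-\sum_{j<i\le\ell}\frac{(X_i-w_i)^2}{4\sigma^2}\Big).$$

**Step 2: Counting imitations.** Start uniformly on $[0,a^{-1/2}]$ at time $-M$, where now $M$ is a sufficiently large constant multiple of $\Lambda$. In this step, the parameters may be any fixed sequence within $\delta$ of $a$.

Scan the orbit forward through time $\ell$. At time $t$, let $k\ge1$ be the distance to the start of the next long block. If $p(|X_t|)\ge k+\epsilon m$, declare a pattern of length $p(|X_t|)$ and resume after it. Otherwise, declare $t$ *free*. Each long block contains at most one run of free times. By (6), every visit to $[-\delta^{1/4},\delta^{1/4}]$ starts a pattern.

On a free run, the states are bounded away from zero independently of $\delta$. The run is therefore uniformly close to an $f$-orbit in $I$, lying in some branch $Z$. If the run ends at a block boundary, the scanning rule and Lemma 6(b) put its endpoint at distance at least $e^{-C\epsilon m}$ from the ends of the branch image. If it ends at a pattern, its endpoint is near zero, and the distance is at least $cm^{-2}$. By Lemmas 2 and 6(a),

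$$|\text{derivative along the run}|^{-1}\le e^{C\epsilon m}|Z\cap I|.\tag{14}$$

Call a pattern *exceptional* if its initial depth $r=|X_t|$ is below $\sqrt\delta$ and it ends before time $\ell$. Its length exceeds $\ell+1$, so it starts at a negative time. Give it cost $\delta/r$. Give every other pattern cost $e^{-\lambda p/2}$.

Fix the family, the dyadic depths of its exceptional patterns, and the sign sequence. Change variables from the initial state to the terminal state. By (6), the costs bound the inverse derivatives along the patterns, up to factors $e^{C\epsilon p}$. If a pattern contains time $\ell$, stop at its start instead. Its possible initial states have measure at most $2e^{-\lambda p/2}$.

Thus the probability of these orbits is at most $\delta^{-C\epsilon}$ times the product of the costs and of the lengths $|Z\cap I|$ in (14).

Applying this calculation up to the first visit to $[-\delta,\delta]$ shows that such a visit has probability at most $\delta^{1-C\epsilon}$. Discard this event. All costs are now at most one.

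Insert the observation likelihoods and sum over the sign sequences. Each free run in $[1,j]$ contributes its density $u$. Write $S=S(\mathcal P)$ and $S^c=[1,j]\setminus S$. Lemma 9 within each long block, followed by conditions 3 and 1, gives on $T$

$$\prod_{\text{free runs}}u\le e^{C\epsilon j}\frac{U_1}{U_{0,S}}\le e^{C\theta j}Q_{S^c}e^{-R|S^c|}.$$

By condition 2, the pattern likelihoods contribute at most $e^{C\theta j}Q_S$.

Distinguish one pattern, which must be the last exceptional pattern if any exists. Let $\chi$ be its cost and $k$ the length of its overlap with $[1,j]$. If there is no exceptional pattern, we may also distinguish none and put $\chi=1$, $k=0$. Every other step in $[1,j]$ contributes $e^{-R}$ or $e^{-\lambda/2}$, so

$$\mathbb P(T,\mathcal P)\le\delta^{-C\theta}\chi\,Q(T)e^{-R_*(j-k)}.\tag{15}$$

If the distinguished pattern starts at a nonzero time no later than $j$, we also have

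$$\mathbb E[B\mathbf 1_T;\mathcal P]\le\delta^{c\zeta-C\theta}\chi\,Q(T)e^{-R_*(j-k)}.\tag{16}$$

To prove (16), fix a small $\eta<\eta_0/2$. If $\sum_{j<i\le\ell}(X_i-w_i)^2>\eta^2(\ell-j)$, then $B\le\delta^{c\zeta}$. Otherwise, Lemma 8 shows that the distinguished pattern covers less than half of $(j,\ell]$. There are at most $e^{h(\eta)(\ell-j)}$ sign sequences on this interval. Each step outside the distinguished pattern contributes $e^{-c}$, through Lemma 1(d) or another pattern's cost. For small $\eta$, this proves (16).

For an exceptional distinguished pattern of depth $r$, there is a second bound. Stop the change of variables at its start, and keep only the observations in $[1,k]$. Condition 2 and (13) give

$$\mathbb P(T,\mathcal P)\le\delta^{-C\theta}re^{-Ek}.$$

Take its geometric mean with (15) and with (16). Using $\chi=\delta/r$, $E<R_*$ and (12), we obtain

$$\mathbb P(T,\mathcal P)\le\delta^{1/2-C\theta}Q(T),\qquad\mathbb E[B\mathbf 1_T;\mathcal P]\le\delta^{1/2+c\zeta-C\theta}Q(T).\tag{17}$$

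Sum (15) and (17) over families and depths. Since $E+R_*<\lambda$, the discarded event is absorbed, and

$$\mathbb P(T)\le e^{-(E+R_*-C\zeta)L}.\tag{18}$$

**Step 3: Other passes cannot cancel the signal.** Let $P^{(t)}$ use $a$ through the production of $X_t$, and $b$ afterwards. From time $-M+1$ onward, $P^{(-M+1)}$ is also the $b$-process started uniformly on $[0,b^{-1/2}]$. By Lemma 5(a), from time $0$ onward this law and the all-$a$ law are within $\delta^2$ of $\mathbb P_b$ and $\mathbb P_a$. We use them in place of the stationary laws.

Put $v_*=\delta^{0.9\zeta}$. Let $\mathcal S$ be the event that $X_i$ and $w_i$ have the same sign for $1\le i\le j$ and that $|X_{j+1}-w_{j+1}|\le v_*$.

Changing all steps after time $j+1$ changes $B$ by at most $\delta^{1-C\zeta}$. For $t\le j+1$, the event $\mathcal S$ is determined by the past branch and $X_t$. Lemma 10 therefore bounds the difference between $P^{(t-1)}$ and $P^{(t)}$ by two terms of the form $\mathbb E[\omega B\mathbf 1_T;\mathcal S^c]$.

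Let $r=\min_{i\le j}|X_i|$, so that $\omega\le\delta\Lambda^C/\bar r^2$. Exceptional families are handled by (17). For the others, there are three cases.

- If $r>\delta^{1/4}$, then $\omega\le\delta^{1/2}\Lambda^C$. Use (15) with no distinguished pattern.
- If $\delta^{1/2-\zeta/30}<r\le\delta^{1/4}$, distinguish the closest pass. Then $\omega\chi\le\delta^{1-C\epsilon}/r\le\delta^{1/2+\zeta/30-C\epsilon}$. Use (15).
- If $r\le\delta^{1/2-\zeta/30}$, again distinguish the closest pass. It cannot occur at time $0$, since Lemma 7 would then imply $\mathcal S$. Use (16) and $\omega\chi\le\delta^{1/2-C\epsilon}$.

Summing over families and over $t$ gives

$$\big|\mathbb E_b[F;\mathcal S^c]-\mathbb E_a[F;\mathcal S^c]\big|\le\delta^{1/2+c\zeta-C\theta}Q(T)+\delta^{1-C\zeta}.\tag{19}$$

**Step 4: The signal.** Let $g_a,g_b$ be the two densities of $X_0$. By Lemma 2, each has logarithmic derivative at most $\Lambda^C$ on $J_0$.

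For a small constant $c'$, integrate a Lipschitz bump of width $\delta^{c'}$ against both densities. Comparing $f_a$ and $f_b$ for $\lfloor\Lambda/4\rfloor$ steps from a common uniform start, and using Lemma 5(a), shows that the integrals differ by at most $\delta^{2c'}$. Consequently

$$c\le g_a(0)\le\Lambda^C,\qquad g_b(0)=g_a(0)(1+O(\delta^c)).$$

Put $v=-\mathrm{sign}(D_j)(X_{j+1}-w_{j+1})$. Under parameter $e\in\{a,b\}$, let $v_e$ be its value at $X_0=0$. Lemmas 7 and 1(b) give

$$v_a=0,\qquad d:=|v_b|=\delta^{\zeta+o(1)}.$$

For $X_0^2\le\delta^{1-\zeta/5}$, Lemma 7 and moderation on $T$ also give

$$\frac{dv}{d(X_0^2)}=a|D_j|\big(1+O(\delta^{\zeta/2})\big),\qquad\mathbb P(T\mid X)=Q(T)\big(1+O(\delta^{\zeta/2})\big).$$

The event $\mathcal S$ lies in this range, because $v$ increases with $|X_0|$ as long as the signs agree.

Let $H(v)$ be the value of $B$ when the last stage is run with $f_a$. Then $0\le H\le H(0)=1$. Changing variables yields

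$$\mathbb E_e[F;\mathcal S]=\frac{g_a(0)Q(T)}{\sqrt{a|D_j|}}\left(\int_{v_e}^{v_*}\frac{H(v)}{\sqrt{v-v_e}}\,dv+O(\delta^{0.95\zeta})\right).\tag{20}$$

Order $v_a,v_b$ as $v_-<v_+$ and set $H=0$ beyond $v_*$. Define

$$k(v)=(v-v_-)^{-1/2}\mathbf 1_{v>v_-}-(v-v_+)^{-1/2}\mathbf 1_{v>v_+}.$$

This kernel has integral zero. It is positive on $(v_-,v_+)$ and negative afterwards. The two integrals in (20) therefore differ by

$$\int Hk=\int_{v_+}^\infty(1-H)|k|-\int_{v_-}^{v_+}(1-H)k.$$

By Lemma 7, $1-H\le\delta^{2\xi-o(1)}$ on $[v_-,v_+]$. The second term is thus at most $\delta^{\zeta/2+2\xi-o(1)}$.

Put $v_1=\delta^{\xi/10}|D_j/D_{\ell-1}|=\delta^{\zeta-0.9\xi+o(1)}$. For $v\in[v_1,2v_1]$, the deviation at time $\ell$ is of order $\delta^{\xi/10}$. On this interval, $1-H\ge c\delta^{\xi/5}$ and $|k|\ge cd\,v_1^{-3/2}$. The first term is thus at least $\delta^{\zeta/2+0.65\xi+o(1)}$.

Since $|D_j|=\delta^{-1+\zeta+o(1)}$, we conclude that

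$$\big|\mathbb E_b[F;\mathcal S]-\mathbb E_a[F;\mathcal S]\big|\ge\delta^{1/2+\xi}Q(T).\tag{21}$$

**Step 5: Conclusion.** Since $\theta\ll\xi\ll\zeta$ and $E<\lambda/2$, the signal (21) dominates (19) and the stationarity error. By (12) and (18), we may take

$$\Delta_L=e^{-(\lambda/2+E+C\zeta)L},\qquad V_L=e^{-(E+R_*-C\zeta)L}.$$

For small $\zeta$, (11) gives $V_L/\Delta_L^2\le e^{(\kappa+\varepsilon)\lambda L}$. ∎

For the claim in Section 4, note that (10) gives $\mathbb E\omega\le\Lambda^C\sqrt\delta$. Telescoping as in Step 3 bounds the mean shift of a fixed-window score by its range times $\Lambda^C\sqrt\delta$.

### A.6 Proofs of Theorems 2 and 3

**Concentration.** Scores on disjoint windows are exponentially strongly mixing, by Lemma 5(c). If their mean is at most $V_L$, their covariance at lag $i$ is at most $\min(V_L,Ce^{-ci})$ in modulus. Hence $v^2\le CLV_L$.

Proposition 2 gives

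$$N_L\Delta_L\ge N_L\Delta_L^2/V_L\ge e^{\varepsilon\lambda L}\ln^2\gamma,\qquad\ln^2N_L\le CL^2\ln\gamma.$$

By Lemma 4, after increasing $L_0$, the average $\bar G_{L,t}$ deviates from its mean by $\Delta_L/2$ or more with probability at most $\gamma^{-L}$. This holds under $\mathbb P_a$ at every scale, and under $\mathbb P_b$ at its own scale.

**Upper bounds.** A single average, with $\gamma=1/\alpha$ and $\varepsilon/3$ in place of $\varepsilon$, gives the upper bound in Theorem 2. Summing $\gamma^{-L}$ over scales and times proves (3) for rule (2).

After a change, $X_{\nu+1}$ has density $A_*\rho$. By Lemma 1(c) and Hölder's inequality, every event $\mathcal E$ of the post-change observations satisfies

$$\mathbb P_\nu(\mathcal E)\le C\,\mathbb P_b(\mathcal E)^{1/3}.\tag{22}$$

Consider $k$ post-change averages at scale $L$, separated by gaps of length $kLN_L$. By strong mixing and (22), they all miss with probability at most $Ce^{-ck}$. They are completed within $2k^2LN_L$ steps. Hence $\mathrm{EDD}\le CLN_L$, which gives the upper bound in Theorem 3.

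**Lower bounds.** Put $n=\lceil4\delta^{-\kappa+\varepsilon}\rceil$. By Proposition 1, the two laws of $n$ observations are $o(1)$ apart.

For a test, the event of stopping by time $n$ and choosing $b$ has null probability at most $1/4$. Its alternative probability is at least $3/4-\mathbb E_b\tau/n$. Hence $\mathbb E_b\tau\ge(1/2-o(1))n$.

For a detector with $\gamma\ge1/\delta$, (3) gives $\mathbb P_a(\tau\le n)=o(1)$. Proposition 1 and (22) give the same bound for a change at time zero. Hence $\mathrm{EDD}\ge(1-o(1))n$. ∎

### A.7 Proof of Corollary 1

Take an $n^{-3}$-net of $\mathcal A$ with $O(n^3)$ points. By Proposition 1, we may assume that the true parameter belongs to it. The moment estimator $(1-\overline Y)/(\overline{Y^2}-\sigma^2)$ is uniformly consistent by Lemma 1(e). Use it to restrict the net to a small fixed neighborhood, on which $\kappa$ is as close as desired to a constant $\kappa_0$.

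For every remaining pair at distance at least $n^{-1/\kappa_0+\varepsilon/2}$, run the fixed-length test from Appendix A.6 with $\alpha=n^{-10}$ and a sufficiently small exponent slack. Each test needs at most $n$ observations. Select a point that wins all its tests. With probability tending to one, the true point does so, and every selected point lies within the required distance of it.

Conversely, any subset of positive measure contains a subset of positive measure on which $\kappa$ is nearly a constant $\kappa_0$. By Steinhaus's theorem, for all large $n$ this subset contains two points at distance $n^{-1/\kappa_0-\varepsilon/2}$. By Proposition 1, their observation laws are $o(1)$ apart. Every estimator therefore misses one of them by at least half this distance, with probability at least $1/2-o(1)$. ∎
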